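# Fair k-Center with Overlapping Groups in MapReduce and Streaming: A Tight Space–Approximation Tradeoff

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A person belongs to many protected groups at once. Known small-space algorithms for fair $k$-center treat every combination of groups as a separate color, so their memory can be exponential in the number of groups. We determine what is achievable when this dependence must be polynomial.

For every integer $T\ge1$, space $n^{1/T}$ times a polynomial in $k$, the number of groups and logarithmic terms suffices for a $(2T+1+\varepsilon)$-approximation in any metric. If the centers are given, the ratio is $2T-1+\varepsilon$. The additive fairness violation is independent of $n$. Conversely, any ratio below $2T+1$ needs $n^{1/T}/\mathrm{polylog}\,n$ space, even on a line, with given centers and with polylogarithmically many passes and groups.

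Thus with space $n^\delta$ the optimal ratio for given centers is exactly $2\lceil1/\delta\rceil-1$. With space polylogarithmic in $n$, the optimal ratio for fair $k$-center is $\Theta(\log n/\log\log n)$, and four passes attain it. The algorithms also run in MapReduce.

**Keywords:** fairness, $k$-center clustering, overlapping groups, streaming lower bounds

## 1 INTRODUCTION

Fair clustering, introduced by Chierichetti et al. [10], requires each protected group to make up a prescribed share of every cluster. Groups defined by gender, race, age or region overlap, and a useful algorithm must protect them all at once. Bera, Chakrabarty, Flores and Negahbani [6] showed that this is possible sequentially. If each point lies in at most $\Lambda$ groups, they obtain a constant approximation that misses each constraint by at most $4\Lambda+3$ points. For the $k$-center objective, ratio 3 is achievable with additive violation [8, 14].

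Bera, Das, Galhotra and Kale [7] brought fair $k$-center to massive data. For a set $\Gamma$ of disjoint groups, they give a 9-approximation in the massively parallel computation (MPC) model and a two-pass streaming $(7+\varepsilon)$-approximation. They move each point to a nearby representative, count the points of each color there, and solve a small linear program (LP). Ceccarello, Pietracaprina and Pucci [9] improve the ratio to $3+\varepsilon$ in doubling metrics.

These summaries handle overlap by making each *membership pattern* a color. So do the coresets for fair $k$-median and $k$-means in [3, 15], and the authors of [3] note that it is unclear how to obtain size linear in the number of groups. Remark 3.8 of [7] puts the cost of overlap at a factor $2^\Lambda$. This counts the patterns of $\Lambda$ binary attributes. In general there can be $\binom{|\Gamma|}{\Lambda}$ patterns. Even forty binary attributes can give every record its own pattern, and the summary is then the whole dataset.

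We ask whether fair clustering can scale in both the number of points and the number of groups.

**Our Contributions.** It can, at a price in the radius that we determine. We study FAIR $k$-CENTER and its version with given centers, FAIR ASSIGNMENT. Let $\Delta$ be the aspect ratio of the metric. The notation $O^*(\cdot)$ hides a fixed polynomial in $k$, $|\Gamma|$, $1/\varepsilon$ and $\log(n\Delta)$. Our algorithms take polynomial time and succeed with probability at least $1-1/n$.

**Theorem 1.1.** *For every integer $T\ge1$ and $\varepsilon>0$, there are streaming algorithms with additive violation $4\Lambda+5$ that have ratio $2T-1+\varepsilon$ for* FAIR ASSIGNMENT *and $2T+1+\varepsilon$ for* FAIR $k$-CENTER. *They use either*

*(i) four passes and $O^*(n^{2/T})$ space, or*

*(ii) $2J+2$ passes and $O^*(n^{1/T+2/J})$ space, for any integer $1\le J\le\log_2n$.*

In particular, $O(\log n)$ passes and $O^*(n^{1/T})$ space suffice. To our knowledge, these are the first algorithms for the problem whose space is sublinear in $n$ and polynomial in $|\Gamma|$ under arbitrary overlap.

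**Theorem 1.2.** *On $m$ machines, there are MPC algorithms with additive violation $4\Lambda+5$ that have ratio $2T-1+\varepsilon$ for* FAIR ASSIGNMENT *and $2T+3+\varepsilon$ for* FAIR $k$-CENTER. *They use either (i) five rounds and $O^*(mn^{2/T})$ communication, or (ii) $2J+3$ rounds and $O^*(mn^{1/T+2/J})$ communication, with $J$ as above.*

The exponent $1/T$ is the right one.

**Theorem 1.3.** *There is an absolute constant $c$ such that the following holds for all positive integers $T,p,\lambda$ and $n\ge4$. Suppose a $p$-pass streaming algorithm for either problem achieves, with probability $2/3$, additive violation $\lambda$ and ratio less than $2T+1$ on inputs of at most $n$ points. Then it uses*
$$\Omega\big((n/\lambda)^{1/T}/(pT\log n)^{c}\big)$$
*bits. This holds on a line, with $k=2T+1$, $\Delta=O(T)$ and $|\Gamma|=O(Tp^3\log^2n)$. The same bound applies to the total communication of a $p$-round MPC algorithm on two or more machines.*

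**Corollary 1.4.** *Consider streaming algorithms with $\mathrm{polylog}\,n$ passes and additive violation $O(\Lambda)$.*

*(a) With space $O^*(n^\delta)$, for fixed $0<\delta\le1$, the infimum of the achievable ratios for* FAIR ASSIGNMENT *is $2\lceil1/\delta\rceil-1$. For* FAIR $k$-CENTER *it lies between $2\lceil1/\delta\rceil-1$ and $2\lceil1/\delta\rceil+1$.*

*(b) With space $O^*(1)$, the optimal ratio for both problems, as a function of $n$, is $\Theta(\log n/\log\log n)$.*

So the constant ratios known for disjoint groups do not extend to overlapping groups in comparable space. An extra factor $2^\Lambda$ in the space, or any other function of $\Lambda$, does not restore them (Theorem 5.3).

**High Level Idea.** Sampling fails because a cluster may need a few points of a rare pattern that are hidden in a large population. We remove this dependence by *smoothing*. Spread each optimal cluster over all centers, with shares that fall by a factor $B\approx n^{1/T}$ whenever the distance grows by twice the optimal radius. Each center receives scaled copies of fair clusters, so it is fair. The shares $T$ or more steps away total less than one point and can be redirected.

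After smoothing, the share that a point sends to a center is known to within a factor $kB$ from their distance alone. We show that an LP with this much slack can be solved from samples of size $O^*(B)$. Each sample estimates only the change from the current solution. In the next pass we measure the sampling error exactly and cancel it by a small adjustment to every point's shares. This is why the violation does not grow with $n$.

The lower bound places populations along a line, growing by a factor of about $n^{1/T}$ at each step away from the origin. A cluster can end at a given step only if a hidden subset exists there. Deciding whether it exists is a pointer-chasing problem.

Several ingredients are borrowed. The smoothing kernel is that of the exponential mechanism [19], which was used for individually fair clustering in [1]. We sample by a version of the online Lewis weights of Woodruff and Yasuda [21], which build on [11]. Estimating only the change from a reference solution is the idea behind variance reduction [16]. The rounding follows [4, 5, 6]. Round lower bounds in communication complexity were applied to streaming LPs in [2].

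## 2 DEFINITIONS AND PRELIMINARIES

Let $\mathcal X$ be a set of $n\ge2$ points in a metric space with distance $d$. Points may be co-located.

**Definition 2.1 (Protected Groups).** The groups are arbitrary subsets $\mathcal X_\ell\subseteq\mathcal X$, $\ell\in\Gamma$. Each point lies in at most $\Lambda$ of them. Group $\ell$ has rational bounds $0\le\alpha_\ell\le\beta_\ell\le1$ of $O(\log n)$ bits.

**Definition 2.2 (Violation).** An assignment $\phi:\mathcal X\to C$ has *additive violation* $\lambda$ if every cluster $Q=\phi^{-1}(c)$ and every $\ell\in\Gamma$ satisfy
$$\alpha_\ell|Q|-\lambda\le|Q\cap\mathcal X_\ell|\le\beta_\ell|Q|+\lambda .$$
It is *fair* if this holds with $\lambda=0$. Its *radius* is $\max_xd(x,\phi(x))$.

**Problem 2.3 (FAIR ASSIGNMENT).** Given a set $C$ of at most $k$ centers, find a fair assignment of minimum radius.

**Problem 2.4 (FAIR $k$-CENTER).** Choose $C\subseteq\mathcal X$ with $|C|\le k$ and a fair assignment to $C$ so as to minimize the radius.

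We assume that a fair solution exists, which is equivalent to $\mathcal X$ being a fair cluster. Ratios are measured against the optimal radius $OPT$ with no violation.

A *fractional assignment* $z$ gives each point a probability vector $z_x\in\mathbb R^C$. Let $v_x\in\{0,1\}^{\{0\}\cup\Gamma}$ have a one in coordinate $0$ and in each group containing $x$. The *load* of $z$ is
$$L(z)=\sum_xz_x\otimes v_x\in\mathbb R^D,\qquad D=|C|(|\Gamma|+1).$$
Thus $L(z)_{c,0}$ is the mass at center $c$, and $L(z)_{c,\ell}$ is the mass of group $\ell$ there. The violation of a load $Y$ is
$$\Phi(Y)=\max_{c,\ell}\max\{0,\ \alpha_\ell Y_{c,0}-Y_{c,\ell},\ Y_{c,\ell}-\beta_\ell Y_{c,0}\}.$$

**Observation 2.5.** *$\Phi$ is convex, and $|\Phi(Y)-\Phi(Y')|\le2\|Y-Y'\|_\infty$.*

A point is *split* if $z_x$ is not integral. We use the following standard rounding.

**Lemma 2.6.** *Given a fractional assignment of a set $U$, one can compute each of the following in polynomial time, without enlarging the support:*

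*(a) an assignment with the same load and at most $D$ split points;*

*(b) an integral assignment whose load differs by at most $2\Lambda+2$ in each coordinate.*

*Proof.* (a) The assignments with the given load and allowed support are defined by nonnegativity and $|U|+D$ equations. A vertex has at most $|U|+D$ nonzero variables.

(b) Suppose $F>0$ variables are fractional. At most $F/2$ points are split. Each variable occurs in at most $\Lambda+1$ load coordinates, so fewer than $F/2$ coordinates contain more than $2\Lambda+2$ fractional variables. Hence some nonzero perturbation of the fractional variables preserves these coordinates and the total of each point. Follow it until a variable becomes integral, and repeat. A coordinate starts to change only when at most $2\Lambda+2$ of its variables are still fractional. □

**Big Data Models.** We use the models of [7]. A streaming algorithm reads the points in the same order in every pass and writes the pairs $(x,\phi(x))$, in any order, to a write-only output. In the MPC model the points are divided among $m\le n$ machines, and Machine 1 coordinates. In a round, messages go either to the coordinator or from it. A stored location counts as one word.

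Bounds on the smallest nonzero distance and the largest distance are known, and their ratio is $\Delta$. We run in parallel over guesses $\tau$ for $OPT$: zero, and a geometric sequence with ratio $1+\varepsilon/(2T+3)$. For the upper bounds we may assume $T\le\log_2n$, so there are $O^*(1)$ guesses.

## 3 OVERLAPPING GROUPS IN THE MPC SETTING

The algorithm first fixes a set $C$ of at most $k$ centers and a constant $\rho$. Fix an optimal solution. A guess $\tau$ is *good* if $\tau\ge OPT$ and every optimal center is within $\rho\tau$ of $C$.

For FAIR ASSIGNMENT we take the given centers and $\rho=0$. For FAIR $k$-CENTER we run the greedy algorithm [12] on each machine and then on the union of the local centers. Malkomes et al. [17] show that the resulting $k$ centers cover $\mathcal X$ within four times the optimal unconstrained radius. We therefore take $\rho=4$. In both cases every $\tau\ge OPT$ is good. If $|C|=1$, the only assignment is fair, so assume $|C|\ge2$.

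### 3.1 Smoothing an optimal solution

Let $B=\lceil(4nk)^{1/T}\rceil$. For $x\in\mathcal X$ and $c\in C$, let $\mathrm{lev}(x,c)$ be the least $j\in\{0,\dots,T-1\}$ with
$$d(x,c)\le(\rho+2j+1)\tau,$$
or $T$ if there is none. Put $u_{x,c}=B^{-\mathrm{lev}(x,c)}$. The *home* $c(x)$ of $x$ is the first center at level $0$. The next lemma is the reason that small space is possible.

**Lemma 3.1.** *If $\tau$ is good, every point has a home, and there is a fractional assignment $z^\star$ with $\Phi(L(z^\star))=0$ and*
$$\frac{u_{x,c}}{kB}\le z^\star_{x,c}\le u_{x,c}\qquad\text{for all }x,c.$$

*Proof.* For an optimal center $o$, let $e(o,c)$ be the least $j\in\{0,\dots,T-1\}$ with $d(o,c)\le(\rho+2j)\tau$, or $T$ if there is none. For each $x$ in the cluster of $o$, set
$$z^\star_{x,c}=\frac{B^{-e(o,c)}}{\sum_{c'\in C}B^{-e(o,c')}}.$$
All points of an optimal cluster get the same vector. The load of each center is thus a nonnegative combination of loads of fair clusters, and $\Phi(L(z^\star))=0$.

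Since $d(x,o)\le\tau$, the triangle inequality gives
$$\mathrm{lev}(x,c)\le e(o,c)\le\mathrm{lev}(x,c)+1.$$
Some center has $e(o,c)=0$. So $x$ has a home and the denominator lies in $[1,k]$. The bounds follow. □

We search for a solution in slightly larger boxes. For $t=0,\dots,J$, let
$$P^t_x=\Big\{p\in\mathbb R^C:\ \sum_cp_c=1,\quad\Big(1-\frac tJ\Big)\frac{u_{x,c}}{kB}\le p_c\le\Big(1+\frac tJ\Big)u_{x,c}\ \ \forall c\Big\}.$$
These sets grow with $t$, and $z_x^\star\in P_x^0$. The starting assignment has $z^0_{x,c}=u_{x,c}/k$ for $c\ne c(x)$. The remainder, which is at least $1/k$, goes to the home. Thus $z^0_x\in P^0_x$.

The two settings of our theorems use the following parameters.

- Setting (i): $J=1$, $\mu=1/k$ and $\eta=1/(2kB)$.
- Setting (ii): $J$ as given, $\mu=1/(JkB)$ and $\eta=1/\lceil(4n)^{1/J}\rceil$.

In both, $\eta\le1/2$. Let $G$ be the least multiple of $JkB^{T+1}$ that exceeds $100nk|\Gamma|$ times the number of guesses. Then $\log G=O^*(1)$. A vector is *on the grid* if its entries are multiples of $1/G$. Finally, with $\mathbf e_c$ denoting a unit vector, define the *elementary moves*
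$$g_{x,c}=\mu\,u_{x,c}\,(\mathbf e_c-\mathbf e_{c(x)}),\qquad c\ne c(x).$$

> **Algorithm 1: Fair clustering with overlapping groups**
>
> 1. Compute $n$ and $C$.
> 2. For each guess $\tau$ under which every point has a home, in parallel: for $t=1,\dots,J$, let $(z^t,\varphi_t)\leftarrow\text{IMPROVE}(z^{t-1},P^t)$.
> 3. Select the smallest guess with $\varphi_J\le2/5$.
> 4. In $z^J$, move every share with $\mathrm{lev}(x,c)=T$ to the home of $x$.
> 5. Round by Lemma 2.6.

The subroutine has the following guarantee, proved in Section 3.2.

**Lemma 3.2.** *Write $P_x=P^t_x$. Let $z$ be on the grid, with $z_x\pm g_{x,c}\in P_x$ for all $x$ and $c\ne c(x)$. With probability at least $1-G^{-3}$,* IMPROVE *returns a number $\varphi$ and a grid assignment $z'$ with $z'_x\in P_x$ such that*
$$\varphi\le\Phi\big(\eta L(z)+(1-\eta)L(p)\big)+2n/G\quad\text{for all }p\in\textstyle\prod_xP_x,\tag{1}$$
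$$\Phi(L(z'))\le\varphi+4n/G.\tag{2}$$
*It takes two rounds and $O^*(1/(\mu\eta^2))$ words of communication per machine. The coordinator knows $\varphi$ after the first round.*

*Proof of Theorem 1.2.* We first check the hypothesis of Lemma 3.2. An elementary move changes each coordinate $c$ by at most $\mu u_{x,c}$. This includes the home, where $u_{x,c}=1$. In setting (ii), each bound of $P^t_x$ is looser than that of $P_x^{t-1}$ by at least this amount. In setting (i), we have $u_{x,c}/k\le z^0_{x,c}\le u_{x,c}$, while $P^1_x$ allows $[0,2u_{x,c}]$. So the hypothesis holds in every call. There are at most $G$ calls, and all succeed with probability at least $1-1/n$.

Next we show that every good guess passes the test in Step 3. In setting (i), let $p=(z^\star-\eta z^0)/(1-\eta)$. By Lemma 3.1, $0\le p_{x,c}\le2u_{x,c}$, so $p_x\in P_x^1$. Then (1) gives $\varphi_1\le2n/G$. In setting (ii), take $p=z^\star$. Convexity, (1) and (2) give
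$$\max\{\varphi_t,\Phi(L(z^t))\}\le\eta\,\Phi(L(z^{t-1}))+6n/G.$$
Since $\Phi(L(z^0))\le n$, we obtain $\varphi_J\le\eta^Jn+12n/G<2/5$.

The selected guess is therefore at most $(1+\varepsilon/(2T+3))\,OPT$. By (2), its assignment has violation at most $1/2$. Step 4 moves total mass at most $2nkB^{-T}\le1/2$. Moving a unit of mass changes each linear form in $\Phi$ by at most one, so the violation is now at most $1$. Rounding adds at most $2(2\Lambda+2)$, for a total of $4\Lambda+5$. Every pair in use has level at most $T-1$, so the radius is at most $(\rho+2T-1)\tau$.

Step 1 takes two rounds, and Steps 2 and 3 take $2J$. For Step 5, each machine applies Lemma 2.6(a), outputs its integral points and sends its at most $D$ split points to the coordinator. The coordinator applies Lemma 2.6(b). Finally, $1/(\mu\eta^2)$ is $O^*(n^{2/T})$ in setting (i) and $O^*(n^{1/T+2/J})$ in setting (ii). □

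### 3.2 Algorithm for improving an assignment

**Online weights.** For positive definite $M$, write $\|a\|_M=\sqrt{a^\top Ma}$. We process a sequence of vectors in $\mathbb R^D$, starting from $M=G^{-2}I$. On a nonzero vector $a$, let its weight $w$ be the least power of two (negative exponents allowed) that is at least $\min\{1,\|a\|_{M^{-1}}\}$. Then update $M\leftarrow M+aa^\top/w$. Zero vectors are skipped, and their weights and coefficients below are zero.

**Lemma 3.3.** *Let $a_1,a_2,\dots$ satisfy $\sum_i\|a_i\|_2\le G-1$. Let $w_i$ be their weights and $M$ the final matrix. Then:*

*(a) $\|a_i\|_{M^{-1}}\le w_i$, and $\sum_iw_i\le W:=20D\ln G$.*

*(b) $\|y\|_M\le\|y\|_2/G+\sum_i|\langle y,a_i\rangle|$ for every $y$.*

*(c) For every $E\in\mathbb R^D$, the coefficients $\gamma_i=\langle M^{-1}E,a_i\rangle/w_i$ satisfy*
$$|\gamma_i|\le\|E\|_{M^{-1}},\qquad\Big\|E-\sum_i\gamma_ia_i\Big\|_2\le\|E\|_{M^{-1}}/G.$$

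*Proof.* (a) The matrix only grows, which proves the first claim when $w_i<1$. When $w_i=1$, it follows from $M\succeq a_ia_i^\top$.

Suppose the largest eigenvalue is $\xi$ before step $i$. Then $w_i\ge\min\{1,\|a_i\|_2/\sqrt\xi\}$, so after the step it is at most $(\sqrt\xi+\|a_i\|_2)^2$. Hence $M\preceq G^2I$, and the determinant grows by a factor of at most $G^{4D}$ overall. By the matrix determinant lemma, step $i$ multiplies it by at least $1+w_i/4\ge e^{w_i/5}$. This bounds $\sum_i w_i$.

(b) In the identity $\|y\|_M^2=\|y\|_2^2/G^2+\sum_i\langle y,a_i\rangle^2/w_i$, use $\|y\|_2/G\le\|y\|_M$ and $|\langle y,a_i\rangle|\le w_i\|y\|_M$.

(c) Let $q=M^{-1}E$, so that $\|q\|_M=\|E\|_{M^{-1}}$. The first bound follows from (a) and Cauchy–Schwarz. For the second, $E=Mq=q/G^2+\sum_i\gamma_ia_i$ and $\|q\|_2\le G\|q\|_M$. □

Our sequences have at most $nk$ grid vectors, each of norm at most $2\sqrt{|\Gamma|+1}$, so the lemma applies. Nonzero weights are at least $G^{-2}$, and $G^2M$ is an integer matrix with $O(\log G)$-bit entries. All computations can therefore be done exactly.

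**Rules.** A vector $y=(y_c)_{c\in C}\in\mathbb R^D$ defines a *rule* that picks a point $p^y_x\in P_x$ for every $x$. Start from the lower bounds of $P_x$. Raise the coordinates to their upper bounds in decreasing order of $\langle y_c,v_x\rangle$, with ties broken by index, until the total is one. Put
$$b^y_x=(p^y_x-z_x)\otimes v_x .$$
This greedy choice maximizes $\langle y,p\otimes v_x\rangle$ over $p\in P_x$. Since $z_x\pm g_{x,c}\in P_x$,
$$|\langle y,g_{x,c}\otimes v_x\rangle|\le\langle y,b_x^y\rangle .\tag{3}$$
The family $(p_x^y)_x$ is determined by at most $n\binom k2$ homogeneous linear tests on $y$. By Sauer's lemma there are at most $(nk^2)^D$ such families.

Let $\kappa=1-\eta/2$ and $\theta=\eta/(4k)$. Let $K$ be an integer of order $\theta^{-2}D^2W\log G$, with a sufficiently large constant.

> **Algorithm 2: IMPROVE$(z,P)$**
>
> 1. Each machine runs the online weights on its vectors $g_{x,c}\otimes v_x$, obtaining weights $w_{x,c}$ and a matrix $M$. Let $\pi_x$ be $\min\{1,(K/\mu)\sum_cw_{x,c}\}$, rounded up to a power of two. Independently for each $x$, set $s_x=1/\pi_x$ with probability $\pi_x$, and $s_x=0$ otherwise. Send the local part of $L(z)$ and all triples $(x,z_x,s_x)$ with $s_x>0$.
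> 2. The coordinator considers the Minkowski sum $\hat S=\sum_xs_x(P_x-z_x)\otimes v_x$ and computes $\varphi=\min_{Y\in\hat S}\Phi(L(z)+\kappa Y)$. It writes a minimizer as a convex combination $\sum_y\omega_y\sum_xs_xb_x^y$ over $O^*(1)$ rules, and broadcasts the pairs $(y,\omega_y)$.
> 3. For each such $y$, each machine continues the online weights from its matrix $M$ on its vectors $b^y_x$, obtaining weights $w^y_x$ and a matrix $M^y$. It computes its sampling error $E^y=\sum_x(s_x-1)b^y_x$. Lemma 3.3(c), applied to $E^y$ and the combined sequence, gives a coefficient $\gamma^y_{x,c}$ for $g_{x,c}\otimes v_x$ and $\gamma^y_x$ for $b^y_x$. Set
> $$z^y_x=z_x+\kappa\Big[(1+\gamma^y_x)(p_x^y-z_x)+\sum_c\gamma^y_{x,c}\,g_{x,c}\Big].$$
> 4. Obtain $z'_x$ from $\sum_y\omega_yz^y_x$ by rounding each entry up or down to the grid, in a fixed way that keeps the total equal to one.

Step 2 is a standard use of the ellipsoid method [13]. Write $\Phi$ as a maximum of $O(D)$ linear forms. By the minimax theorem, $\varphi$ is the maximum, over convex combinations $f$ of these forms, of
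$$\langle f,L(z)\rangle+\kappa\min_{Y\in\hat S}\langle f,Y\rangle.$$
The inner minimum is attained by the rule $y=-f$. This is an LP with $O(D)$ variables and one constraint per rule. Its coefficients have $O^*(1)$ bits, and a scan of the sample is a separation oracle. The ellipsoid method finds $O^*(1)$ constraints that determine the optimum, and the dual of this restricted LP gives the $\omega_y$. The workspace beyond the sample is $O^*(1)$.

**Claim 3.4.** *With probability at least $1-G^{-3}$, every machine samples at most $4KW/\mu$ points and has $\|E^y\|_{(M^y)^{-1}}\le\theta$ for all $y\in\mathbb R^D$.*

*Proof.* Fix a machine. Its expected sample size is at most $2KW/\mu$, so a Chernoff bound gives the first assertion.

Fix a rule $y$. The matrix $M^y$ does not depend on the sample. Since $|p^y_{x,c}-z_{x,c}|\le2u_{x,c}$, the vector $p^y_x-z_x$ is a combination of the $g_{x,c}$ with coefficients of magnitude at most $2/\mu$. So whenever $\pi_x<1$,
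$$\|b_x^y\|_{(M^y)^{-1}}\le\frac2\mu\sum_cw_{x,c}\le\frac{2\pi_x}K .$$
The same norm is also at most $w_x^y$. Points with $\pi_x=1$ contribute no error.

Each coordinate of $(M^y)^{-1/2}E^y$ is therefore a sum of independent centered variables, each bounded by $2/K$. Their total variance is at most $(2/K)\sum_xw^y_x\le2W/K$. By Bernstein's inequality, the coordinate exceeds $\theta/\sqrt D$ in magnitude with probability at most $2\exp(-K\theta^2/(6DW))$. Take a union bound over the $D$ coordinates, the $(nk^2)^D$ rules and the $m$ machines. □

*Proof of Lemma 3.2.* Assume the event of Claim 3.4. The communication bound is immediate.

To prove (1), let $S=\sum_x(P_x-z_x)\otimes v_x$. The support functions of $S$ and $\hat S$ in direction $y$ are $\sum_x\langle y,b^y_x\rangle$ and $\sum_xs_x\langle y,b_x^y\rangle$. On each machine, Lemma 3.3(b) and (3) give
$$|\langle y,E^y\rangle|\le\theta\|y\|_{M^y}\le\theta\Big(\|y\|_2/G+k\sum_x\langle y,b^y_x\rangle\Big).$$
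Summing over the machines,
$$\sum_xs_x\langle y,b^y_x\rangle\ge(1-\eta/4)\sum_x\langle y,b_x^y\rangle-m\|y\|_2/G .$$
This holds for every $y$, so each point of $(1-\eta/4)S$ is within Euclidean distance $m/G$ of $\hat S$.

The convex set $S$ contains both $0$ and $L(p)-L(z)$, and $(1-\eta)/\kappa\le1-\eta/4$. Hence some $Y\in\hat S$ has $\kappa Y$ within $m/G$ of $(1-\eta)(L(p)-L(z))$. Observation 2.5 and $m\le n$ give (1).

To prove (2), note that all coefficients $\gamma$ have magnitude at most $\theta$, and that $\kappa(1+k\theta)\le1$. Thus $z^y_x$ is a convex combination of $z_x$, $p^y_x$ and the points $z_x\pm g_{x,c}$, and so lies in $P_x$. The bounds defining $P_x$ are on the grid, so $z'_x\in P_x$ too.

By Lemma 3.3(c), on each machine
$$\sum_x(z^y_x-z_x)\otimes v_x\quad\text{is within }1/G\text{ of}\quad\kappa\Big(\sum_xb_x^y+E^y\Big)=\kappa\sum_xs_xb_x^y.$$
Sum over the machines and average with the weights $\omega_y$. Step 4 changes each load coordinate by at most $n/G$. So each coordinate of $L(z')$ is within $(m+n)/G$ of $L(z)+\kappa Y$, where $Y$ is the minimizer from Step 2. This proves (2). □

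## 4 A STREAMING ALGORITHM

We run Algorithm 1 with $m=1$, recomputing the fractional assignments in each pass instead of storing them.

*Proof of Theorem 1.1.* The first pass counts the points. For FAIR $k$-CENTER it also builds a set $C$ for each guess, as in [7]. A point joins $C$ if it is farther than $2\tau$ from all current members, and the guess is discarded if $|C|>k$. If $\tau\ge OPT$, no two members share an optimal cluster, so the guess survives and is good with $\rho=2$. A guess with $|C|=1$ is accepted outright. For FAIR ASSIGNMENT we again have $\rho=0$.

A call to IMPROVE takes two passes. The first computes $L(z)$, the matrix $M$ and the sample. The second computes $M^y$ and $\sum_xb^y_x$, and hence $E^y$, for each chosen rule. We keep $M$ and the tuples $(y,\omega_y,(M^y)^{-1}E^y)$, which take $O^*(1)$ space.

This information lets any later pass compute $z^t_x$ when $x$ arrives. By induction we have $z^{t-1}_x$, and hence $b^y_x$ for each rule of call $t$. We rerun that call's deterministic weight computations alongside the stream. One starts from $G^{-2}I$ and yields $w_{x,c}$. For each rule, another starts from the stored $M$ and yields $w_x^y$. These weights and the stored vectors determine all coefficients $\gamma$, and therefore $z^t_x$. The reruns for all calls take $O^*(1)$ space.

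The last pass performs Steps 4 and 5 of Algorithm 1 using a buffer. We add each arriving point, apply Lemma 2.6(a) to the buffer, and output and remove the points that are not split. At most $D$ points remain. The load of the buffer stays on the grid, so its vertex solutions have $O^*(1)$ bits. At the end we apply Lemma 2.6(b).

There are $2J+2$ passes, and the space is $O^*(1/(\mu\eta^2))$. The analysis of Section 3.1 gives violation $4\Lambda+5$ and ratio $\rho+2T-1+\varepsilon$. □

## 5 INSTANCES ON WHICH THE TRADEOFF IS TIGHT

Auxiliary symbols in this section are independent of those in Section 3.

We reduce from *pointer chasing* [20]. Alice and Bob hold maps $f_A,f_B:[N]\to[N]$, where $N\ge2$. Let $f_j=f_A$ for odd $j$ and $f_j=f_B$ for even $j$. Put $a_0=1$ and $a_j=f_j(a_{j-1})$. The goal is to compute the parity of $a_r$. Mao, Yang and Zhang [18, Corollary 1.3] prove that a randomized protocol with $r-1$ messages, Alice speaking first and error at most $1/3$ must communicate $\Omega(N/r)$ bits.

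### 5.1 Hiding a zero-sum subset

Let $t\le h\le q$ be positive integers with $q$ prime and $N\le q^t$. Identify the elements of $[N]$ with distinct polynomials of degree less than $t$ over $\mathbb F_q$. Let $\chi(a)\in\{0,1\}^{hq}$ be the indicator of the graph of $a$ on $h$ fixed evaluation points. Each $\chi(a)$ has $h$ ones, and two distinct such vectors share at most $t-1$ ones. Put
$$g=\frac h{h-t+1},\qquad H=hg^r,\qquad D_0=(r+1)hq.$$

View $\mathbb R^{D_0}$ as blocks $0,\dots,r$, and write $\chi_j(a)$ for $\chi(a)$ placed in block $j$. Let $s=\chi_0(a_0)$. Let $\mathcal A$ consist of the vectors
$$\chi_j(f_j(a))-\chi_{j-1}(a)\quad(1\le j\le r,\ a\in[N]),\qquad-\chi_r(a)\quad(a\in[N]\text{ even}).$$

**Lemma 5.1.** *If $a_r$ is even, some $\mathcal A'\subseteq\mathcal A$ satisfies $s+\sum_{b\in\mathcal A'}b=0$. If $a_r$ is odd, there is a vector $y$ with $\|y\|_\infty\le H$, $\langle y,s\rangle=1$, and $0\le\langle y,b\rangle\le H$ for all $b\in\mathcal A$.*

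*Proof.* If $a_r$ is even, take the $r$ vectors along the pointer path together with $-\chi_r(a_r)$. The sum telescopes.

If $a_r$ is odd, let block $j$ of $y$ be $g^{r-j}\chi(a_j)+(1/h-g^{r-j})\mathbf 1$. Then $\|y\|_\infty\le H$ and
$$\langle y,\chi_j(a)\rangle=1-g^{r-j}\delta_j(a),\qquad\text{where }\delta_j(a)=h-\langle\chi(a),\chi(a_j)\rangle .$$
Here $\delta_j(a_j)=0$, and $\delta_j(a)\in[h/g,h]$ for $a\ne a_j$. In particular $\langle y,s\rangle=1$.

A vector of the first kind has inner product $g^{r-j}\big(g\,\delta_{j-1}(a)-\delta_j(f_j(a))\big)$ with $y$. This is zero if $a=a_{j-1}$, and lies in $[0,H]$ otherwise. A vector of the second kind has inner product $\delta_r(a)-1$, which lies in $[0,h]$ because $a\ne a_r$. □

### 5.2 The clustering instance

**Items.** Let $k=2T+1$ and $\nu=|\mathcal A|+1\le(r+1)N$. Let $w$ be the least integer greater than $\lambda kTD_0H^T$, and put $w_i=w\nu^{i-1}$.

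Take a copy of $\mathbb R^{D_0}$ for each pair $(\sigma,i)\in\{+1,-1\}\times[T]$. Write $b^{\sigma,i}$ for $b$ placed in that copy, and set $s^{\sigma,T+1}=0$. An *item* is a vector in the direct sum of the copies, together with a position on the line.

At position $0$ we place $w$ items $s^{+1,1}+s^{-1,1}$, the *carriers of level* $0$. For each $(\sigma,i)$ we place:

- at position $\sigma(2i-1)$, for each $b\in\mathcal A$, $w_i$ items $b^{\sigma,i}$, the *columns of level* $i$;
- at position $2\sigma i$, one zero item;
- at position $\sigma(2i+1)$, for each $b\in\mathcal A\cup\{s\}$, $w_i$ items $-b^{\sigma,i}+s^{\sigma,i+1}$, the *carriers of level* $i$.

Each side has $\nu w_i=w_{i+1}$ carriers of level $i$. Every item has entries in $\{-1,0,1\}$, at most $3h$ of them nonzero.

**Points and groups.** For each of the $2TD_0$ coordinates $\ell$, create groups $\ell^+$ and $\ell^-$. Every group has $\alpha=\beta=1/(2TD_0+2)$. Replace an item with vector $b$ by a *packet* of $2TD_0+2$ points at its position:

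- two *main points*, which belong to $\ell^+$ whenever $b_\ell=1$ and to $\ell^-$ whenever $b_\ell=-1$;
- one *filler* for each coordinate $\ell$, which belongs to exactly $\ell^+$ and $\ell^-$ if $b_\ell=0$, and to no group otherwise.

Thus $|\Gamma|=4TD_0$ and $\Lambda\le3h$. A packet has $1\pm b_\ell$ members of $\ell^\pm$. So a union of packets whose vectors sum to zero is fair.

Conversely, consider any cluster with violation $\lambda$, which may contain parts of packets. Its counts of $\ell^+$ and $\ell^-$ differ by at most $2\lambda$, and fillers do not affect the difference. So the vectors of its main points sum to a vector of $\ell_\infty$-norm at most $2\lambda$.

There are at most $9w\nu^T$ items. Hence, for an absolute constant $c_0$, the number of points is at most
$$\lambda\,(c_0T^3D_0^2HrN)^T.\tag{4}$$

**Lemma 5.2.** *The whole point set is fair. If $a_r$ is even, there is a fair assignment of radius $1$ to the centers $0,\pm2,\dots,\pm2T$. If $a_r$ is odd, every assignment to at most $k$ centers with violation $\lambda$ has radius at least $2T+1$.*

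*Proof.* Only three kinds of items are nonzero in copy $(\sigma,i)$. The carriers of level $i-1$ contribute $w_is$ in total. The columns of level $i$ contribute $w_i\sum_{b\in\mathcal A}b$. The carriers of level $i$ contribute the negative of these two amounts together. So all items sum to zero, and the point set is fair.

Suppose $a_r$ is even, and take $\mathcal A'$ from Lemma 5.1. Send the carriers of level $0$ to the origin. On side $\sigma$, send the level-$i$ columns from $\mathcal A'$ to $2\sigma(i-1)$. Send the other level-$i$ columns, the level-$i$ carriers and the zero item at $2\sigma i$ to $2\sigma i$. Every item moves at most distance one, and every center is an input location.

In copy $(\sigma,i)$, the center $2\sigma(i-1)$ receives $w_i(s+\sum_{b\in\mathcal A'}b)=0$. The center $2\sigma i$ receives everything else in that copy, which also sums to zero. Every cluster is therefore fair.

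Suppose $a_r$ is odd. Some cluster $Q$ contains $n_0\ge2w/k$ main points of level-$0$ carriers. Fix a side $\sigma$, and let $n_i$ count the main points in $Q$ of level-$i$ carriers on that side. Apply the vector $y$ of Lemma 5.1 to copy $(\sigma,i)$ of the sum over the main points of $Q$. Columns contribute nonnegatively, so
$$n_{i-1}-Hn_i\le2\lambda\|y\|_1\le2\lambda D_0H .$$
Thus $n_i\ge n_{i-1}/H-2\lambda D_0$. By the choice of $w$,
$$n_T\ge n_0/H^T-2\lambda TD_0>0.$$
This holds on both sides. So $Q$ contains points at both $2T+1$ and $-(2T+1)$, and its radius is at least $2T+1$. □

*Proof of Theorem 1.3.* Let $r=2p+3$. Each packet depends on at most one of $f_A$ and $f_B$. Bob builds those that depend on $f_B$, and Alice builds the rest. For FAIR ASSIGNMENT, the given centers are $0,\pm2,\dots,\pm2T$.

The players simulate a $p$-pass algorithm with $S$ bits of space by exchanging its memory, with Alice's points first in the stream. One extra bit records whether any pair output so far is at distance at least $2T+1$. By Lemma 5.2, this bit gives the parity of $a_r$ whenever the algorithm succeeds. The protocol has at most $2p\le r-1$ messages, so $S+1=\Omega(N/p^2)$.

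For an MPC algorithm, Alice plays the coordinator and Bob plays the other machines. The protocol has at most $p+3\le r-1$ messages and adds $O(1)$ bits. So the same bound holds for the total communication.

Now choose $t=\lceil\log_2n\rceil$, $h=rt$ and a prime $q\in[h,2h]$. Then $g\le r/(r-1)$, so $H\le4h$. Also $D_0=O(p^3\log^2n)$. Set
$$N=\left\lfloor\frac{(n/\lambda)^{1/T}}{c_0T^3D_0^2Hr}\right\rfloor\le q^t .$$
By (4) there are at most $n$ points, and the denominator is $(pT\log n)^{O(1)}$. This proves the theorem if $N\ge2$. Otherwise the claimed bound is trivial. □

*Proof of Corollary 1.4.* (a) Let $T=\lceil1/\delta\rceil$. The upper bounds are Theorem 1.1(ii) with $J=\lfloor\log_2n\rfloor$. For $T=1$ the lower bound is trivial. For $T\ge2$, apply Theorem 1.3 with $T-1$ in place of $T$. On its instances, $\lambda$ and all factors hidden by $O^*$ are polylogarithmic in $n$, while $1/(T-1)>\delta$.

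(b) For the upper bound, use Theorem 1.1(i) with $T=\lceil\log n/\log\log n\rceil$. For the lower bound, use Theorem 1.3 with $T=\lfloor\zeta\log n/\log\log n\rfloor$, so that $n^{1/T}\ge(\log n)^{1/\zeta}$. All other factors are bounded by powers of $\log n$ that do not depend on $\zeta\le1$. For a small enough constant $\zeta$, ratios below $2T+1$ are therefore impossible. □

The same construction gives a bound in terms of the overlap.

**Theorem 5.3.** *Fix an approximation ratio, a number of passes, an additive violation and an overlap $\Lambda=3t$. There are instances with $k=O(1)$ and $n=|\Gamma|^{O(1)}$ on which every streaming algorithm with these guarantees uses $\Omega(|\Gamma|^{\Lambda/3})$ bits. In particular, no algorithm with constant ratio, constantly many passes and violation $O(\Lambda)$ has space $F(\Lambda)\cdot O^*(1)$, for any function $F$.*

*Proof.* Choose $T$ with $2T+1$ above the ratio. Use the reduction above with $h=t$ and $N=q^t$, and let the prime $q$ grow. Then $H=t^{r+1}$ is constant, $|\Gamma|=\Theta(q)$, and (4) is polynomial in $q$. The space is $\Omega(N)$. For the last assertion, take $t$ larger than the degree of the polynomial hidden by $O^*$. □

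**Remark 5.4.** The lower bounds also hold when only over-representation is forbidden, that is, when all $\alpha_\ell=0$. For each group, the quantities $|Q\cap\mathcal X_\ell|-\beta_\ell|Q|$ sum to zero over the clusters $Q$. If each is at most $\lambda$, each is at least $-k\lambda$. The proofs then apply with $k\lambda$ in place of $\lambda$.

## 6 CONCLUSION

Fair $k$-center with overlapping groups can be approximated in small space without enumerating membership patterns. With space $n^\delta$ the optimal ratio is $2/\delta+O(1)$, and for given centers it is exactly $2\lceil1/\delta\rceil-1$. When the centers must also be chosen, our streaming bounds differ by an additive 2, and we leave that gap open. We have not optimized the polynomial factors or evaluated the algorithms empirically.
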